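# Splice Width and the Accuracy of Lagrangian Certificates for Relocating, Clock-Constrained Fleets

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lagrangian bound certifies a truckload acceptance policy on each realized day. The reported gap includes the slack of the relaxation, so it overstates the policy's loss. Chandrasekaran (2026) showed that this slack can be linear in the fleet size $K$, observed it growing with traffic density, and left its growth law open.

We determine the worst-case law. It depends on the *splice width* $w$: the largest number of partly completed schedules, cut in one period, none of which can take over the remainder of another. Suppose there are $T$ periods, each truck serves boundedly many loads per period, and $R$ bounds the payoffs of a schedule. Then every instance has slack $O(RTw\log(1+K/w))$ (Theorem 1). No distribution, spare capacity, finite type space, or ordering of states is assumed. The bound is sharp in all four parameters when $T,w\ge3$ and $K\ge T^2w$, even with a single clock (Theorem 2).

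Real-time decisions cost much more. Under hourly Poisson demand and a fixed horizon, the best achievable certified gap has worst-case order $\sqrt{wK}$ (Theorem 3).

## 1 Introduction

A truck that accepts a load changes market and spends driving time. Its day is therefore a chain of loads, and the fleet's hindsight problem is to pack disjoint chains. Pricing the loads decouples the trucks and gives an upper bound $L^\star$ on the hindsight optimum $V^\star$. Chandrasekaran (2026) uses this bound to certify a real-time policy $\pi$. The certified gap has two parts:

$$
L^\star-V^\pi=\underbrace{L^\star-V^\star}_{\text{slack}}+\underbrace{V^\star-V^\pi}_{\text{regret}}.
$$

That paper proves that disjoint copies of a three-truck instance have linear slack. Its experiments suggest that adding traffic to a fixed network also increases the slack per truck. If that trend continued, certificates would be least informative for the largest fleets.

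We ask: **what makes the certificate inaccurate, and how inaccurate can it become as a network fills up?** Trucks in disjoint copies cannot finish one another's schedules. We show that, for a fixed horizon, linear slack always requires linearly many schedules with this property.

1. **Splice width (§2).** We define $w$ and bound it for several fleet models. It can stay small when all loads are distinct and arbitrary-looking pairs of loads are incompatible.
2. **Accuracy on every instance (§3).** At fixed horizon and width, the *total* slack is $O(\log K)$. The same theorem bounds the additive integrality gap of multipartite hypergraph matching.
3. **Limits of the relaxation (§4).** The logarithm is necessary, and so is the linear dependence on $T$ and $w$.
4. **Real-time policies (§5).** The same width determines the worst-case regret, which is of order $\sqrt{wK}$.

### 1.1 Related work

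**Duality gaps.** Shapley–Folkman bounds scale with the number of linking constraints (Aubin and Ekeland, 1976; Udell and Boyd, 2016). Here each load contributes a constraint, so those bounds are linear in the traffic. Bramel and Simchi-Levi (1997) prove that the set-covering relaxation of random vehicle routing instances has vanishing relative gap. Theorem 1 is additive and holds instance by instance.

**Bin packing.** The closest logarithmic bounds are those of Karmarkar and Karp (1982), for boundedly many items per bin, and of Hoberg and Rothvoss (2017) in general. They group items along the linear order of sizes. Bounded width supplies no such order, and we use a spectral argument instead. Our lower bound adapts the three permutations of Newman and Nikolov (2011), following their use by Eisenbrand, Pálvölgyi and Rothvoß (2013). A recent preprint (arXiv:2612.24601) studies the growth of the gap for bin packing itself.

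**Hypergraph rounding.** Fractional matchings with small codegrees can be rounded with small relative loss (Kahn, 1996). An additive logarithm requires correcting the rounding errors exactly. Our correction follows the partial-coloring idea of moving in a large subspace (Lovett and Meka, 2015). Measuring a cut by its largest induced matching comes from mim-width (Vatshelle, 2012).

**Online matching.** The policy in §5 uses the rule of Gupta, Guruganesh, Peng and Wajc (2019), which keeps the unassigned servers uniformly random. We bound its error by the width and carry the bound across periods. The link between induced matchings and unions of neighborhoods appears in Belmonte and Vatshelle (2013).

## 2 Model

### 2.1 Trucks, loads, and chains

An instance has $K$ trucks and a finite stream of loads. Truck $k$ starts in state $s_k$, in an arbitrary state space. A truck in state $s$ can serve load $\ell$ if $f(s,\ell)=1$. It earns $r(s,\ell)$ and moves to $S(s,\ell)$, from which only later tenders are feasible. Its final state $s$ earns $\phi(s)$. Loads carry their times, so waiting and resting are absorbed into these maps. This includes the model of Chandrasekaran (2026).

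A *chain* $A$ is a truck $k$ with a sequence of loads that it can serve. Its value $\operatorname{val}(A)$ is its total profit plus its terminal value, minus $\phi(s_k)$. Let $R>0$ bound the sum of the absolute values of these terms on every chain. All fleet values are measured relative to leaving the fleet idle.

### 2.2 The Lagrangian bound

A *fractional packing* gives the chains weights $x_A\ge0$, with total weight at most one on each truck and each load. Its value is $\operatorname{val}(x)=\sum_A x_A\operatorname{val}(A)$. By linear programming duality, the best Lagrangian bound $L^\star$ is the largest value of a fractional packing. The hindsight optimum $V^\star$ is the largest value of an integral one.

### 2.3 Splice width

Divide the tender stream into $T$ consecutive *periods*. Let $p\ge1$ bound the number of loads that a chain has in one period. Any division is allowed. If only idle trucks accept loads and each load takes more than an hour, then hourly periods give $p=1$.

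A *run* $(s,\sigma)$ is a state $s$ with a load sequence $\sigma$ that is feasible from it. A state $s'$ *covers* this run if it can serve $\sigma$ and earns at least as much as $s$ on each load and at the horizon. Covering is transitive: if $s'$ covers $(s,\sigma)$ and $s''$ covers $(s',\sigma)$, then $s''$ covers $(s,\sigma)$.

Cut a chain so that the loads before the cut lie in periods at most $t$, and those after it lie in periods at least $t$. The state at the cut and the remaining loads form a *period-$t$ run*. A family of runs is *isolated* if no member's state covers another member.

**Definition.** The *splice width* $w$ is the largest size of an isolated family of period-$t$ runs, over all $t$.

A *ban* $(u,\ell)$ forbids load $\ell$ from directly following the truck or load $u$ in a chain. Trailer washout rules are an example.

**Proposition 1 (Models of small width).** *Suppose that, for each $t$, the states of period-$t$ runs split into $n$ totally ordered classes, and a higher state covers every period-$t$ run of a lower state in its class. Then $w\le n$. If we add bans such that no $q$ trucks or loads all ban the same $q$ loads, then $w\le(2q-1)n$.*

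*Proof.* Suppose $2q$ isolated runs lie in one class. List them from highest to lowest. Let $u_i$ be the last truck or load before the $i$th cut, and $\ell_i$ the first load after it. For $i<j$, isolation forces $\ell_j$ to exist and $u_i$ to ban it. But $u_j$ does not ban $\ell_j$. Hence $u_1,\dots,u_q$ are distinct, and they all ban the distinct loads $\ell_{q+1},\dots,\ell_{2q}$. This is a contradiction. The first claim is the case $q=1$. ∎

For example, take continuous time and $n$ combinations of market and clock readings. If only idle trucks accept and being free earlier never hurts, then $w\le n$ at every traffic level. Now ban each pair independently with probability $1/2$. With $N$ loads, a union bound still gives $w=O(n\log(K+N))$ with high probability.

## 3 Accuracy of the Certificate

**Theorem 1 (Logarithmic slack).** *There is a constant $C_p$, bounded by a polynomial in $p$, such that every instance satisfies*

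$$
L^\star-V^\star\le C_p\,R\,T\,w\log(1+K/w).
$$

*Thus the certified gap of any policy exceeds its regret by at most this amount.*

**Corollary 1 (Hypergraph matching).** *Consider a $(T+1)$-partite, $(T+1)$-uniform hypergraph whose first part has $K$ vertices. For each $i\le T$, form the bipartite graph joining the first $i$ vertices of each edge to its remaining vertices. If none of these graphs has an induced matching larger than $w$, then the fractional and integral matching numbers differ by $O(Tw\log(1+K/w))$.*

*Proof.* Take the first part as trucks and the other parts as periods. A truck may take any one vertex per period and remembers its choices. Its only payoff is a terminal value of one if it has formed an edge.

An isolated family has at most $w$ runs of value one for each of the two cut positions in period $t$. It has at most one run of value zero, because of any two such runs one state can serve the other's loads. So the width is at most $2w+1$. ∎

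We prove Theorem 1 by rounding one period at a time. Splicing spreads out part of a fractional packing (Lemma 1). The spread part can then absorb large changes in the rest exactly (Lemma 2). A potential function converts these changes into a rounding (Proposition 2).

### 3.1 Columns and cores

Call a fractional packing *$t$-settled* if any two chains in its support that share a truck, or share a load of periods $1,\dots,t$, have the same truck and the same loads in those periods. Every packing is $0$-settled. A $T$-settled packing is supported on disjoint chains.

Fix a $(t-1)$-settled packing $x^0$. Each truck it uses has a single *history* before period $t$. A *column* is any chain consisting of such a truck, its history, at most $p$ loads of period $t$, and a possibly empty *tail* of later loads.

The *elements* of a column are its truck, its period-$t$ loads, and its tail, which counts as one element. There are at most $H=p+2$ of them. The *core* is the set of elements other than the tail.

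For nonnegative weights $z$ on columns, write $|z|$ for the total weight. Write $z(v)$ for the weight containing element $v$, $z(u,v)$ for the weight containing both $u$ and $v$, and $z[e]$ for the weight with core $e$.

### 3.2 Spreading by splices

**Lemma 1 (Splicing).** *Let $z\ge0$ be weights on columns and let $\varepsilon>0$.*

*(a) There are weights $\tilde z\ge0$ with $|\tilde z|\le|z|$ such that, for all distinct elements $u,v$,*

$$
\tilde z(v)\le z(v),\qquad \tilde z(u,v)\le\varepsilon z(u)z(v),\qquad
\operatorname{val}(\tilde z)\ge\operatorname{val}(z)-(H-1)Rw/\varepsilon .
$$

*(b) There are weights $\tilde z\ge0$ with $\operatorname{val}(\tilde z)\ge\operatorname{val}(z)-Rw/\varepsilon$ such that, for all cores $e$ and tails $\tau$,*

$$
\tilde z[e]\le z[e],\qquad \tilde z(\tau)\le z(\tau),\qquad \tilde z_{(e,\tau)}\le\varepsilon z[e]z(\tau).
$$

*Proof.* Write each column as a word of length $H$: a truck, then $p$ positions holding loads or blanks, then a tail. Fix a cut between two positions. Write $A\to B$ if the state of word $A$ at the cut covers the run of word $B$. This relation is reflexive, and its independent sets have size at most $w$.

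*Step 1 (many splices exist).* The Motzkin–Straus (1965) inequality says that a graph with independence number at most $w$ and vertex weights $z\ge0$ satisfies

$$
\sum_A z_A^2+2\sum_{\text{edges }AB}z_Az_B\ge\frac1w\Big(\sum_Az_A\Big)^2 .
$$

So any set $X$ of words with total weight $\xi$ has $\sum_{A,B\in X,\,A\to B}z_Az_B\ge \xi^2/(2w)$.

*Step 2 (a flow).* Take left and right copies of the words. Give each left word $A$ supply $z_A$ and each right word $B$ demand $z_B$. Give an arc $A\to B$ capacity $\varepsilon z_Az_B$.

Consider a source–sink cut. Let $X$ be the words whose left copy is on the source side and whose right copy is on the sink side, and let $\xi$ be their weight. By Step 1, the capacity is at least

$$
|z|-\xi+\frac{\varepsilon \xi^2}{2w}\ge|z|-\frac{w}{2\varepsilon}.
$$

Hence some flow leaves at most $w/(2\varepsilon)$ of the weight unused on each side.

*Step 3 (splice).* Give the flow on $A\to B$ to the word formed from the first part of $A$ and the second part of $B$. This word is a column. It earns at least what $A$ earned before the cut plus what $B$ earned after it. The unused weight therefore costs at most $Rw/\varepsilon$.

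No marginal on positions from one side of the cut increases. The joint weight of a first part and a second part is at most $\varepsilon$ times the product of their old weights. Cutting just before the tail proves (b).

*Step 4 (all cuts).* For (a), apply this operation at all $H-1$ cuts in turn. Let $z_i(u)$ be the original weight with $u$ in position $i$. For $i\ne j$, the last operation separating these positions bounds their joint marginal by $\varepsilon z_i(u)z_j(v)$. Later operations do not increase it. Sum over $i\ne j$. ∎

### 3.3 Exact absorption

The next lemma concerns arbitrary weighted set systems. We keep the notation $m(v)$ and $m(u,v)$ for weighted degrees and codegrees. Norms without a subscript are Euclidean.

**Lemma 2 (Absorption).** *Let $n\ge1$, $\rho>0$ and $\varepsilon=1/(64H^5\rho)$. Let $m\ge0$ weight a finite list of sets of size at most $H$, with total weight at most $Hn\rho$. Suppose capacities $b$ satisfy*

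$$
m(v)\le b(v),\qquad m(u,v)\le\varepsilon b(u)b(v)\quad(u\ne v).
$$

*Let $P_1,\dots,P_n$ be disjoint nonempty sets of size at most $H$, whose elements have $b(v)\ge\rho$ and signs $\operatorname{sgn}(v)\in\{\pm1\}$. For $\Delta\in\mathbb R^n$, put $\Delta(v)=\operatorname{sgn}(v)\Delta_i$ on $P_i$, and $\Delta(v)=0$ elsewhere.*

*Then every subspace $\mathcal L\subseteq\mathbb R^n$ of codimension at most $n/4$ contains a vector $\Delta$ with*

$$
|\Delta_i|\le\rho,\qquad \|\Delta\|^2\ge\frac{n\rho^2}{34H^3}, \tag{1}
$$

*for which there are $h_A\in[-1,1]$ satisfying, for both signs and all $v$,*

$$
\sum_{A\ni v}m_A(1\pm h_A)\le b(v)\pm\Delta(v). \tag{2}
$$

*Proof.* *Step 1 (an extremal choice).* Add singletons so that $m(v)=b(v)$ for every $v$. This changes no codegree. Consider the polytope of pairs $(h,\Delta)$ with

$$
|h_A|\le1,\qquad |\Delta_i|\le\rho,\qquad\Delta\in\mathcal L,\qquad \sum_{A\ni v}m_Ah_A=\Delta(v)\ \text{ for all }v .
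$$

Each of its points satisfies (2), also after the singletons are removed. Choose a point maximizing

$$
Q(h,\Delta)=\|\Delta\|^2-\frac{\rho}{8H^2}\sum_Am_Ah_A^2 .
$$

The origin is feasible, so the maximum is nonnegative. Suppose that $\|\Delta\|^2<n\rho^2/(34H^3)$.

*Step 2 (most coordinates are free).* Delete the sets with $|h_A|=1$. Since $Q\ge0$, their weight $F$ is at most $8H^2\|\Delta\|^2/\rho$. Then, while some $v$ has positive remaining degree below $b(v)/(2H)$, delete all sets containing it.

Let $m'$ be what remains, and let $Z$ be the elements with $m'(v)=0$. The deleted weight is at most $F+b(Z)/(2H)$. It is also at least $b(Z)/H$. Hence $b(Z)\le2HF$.

Call $i$ *free* if $P_i\cap Z=\emptyset$ and $|\Delta_i|<\rho$. The number of other indices is at most

$$
\frac{b(Z)}{\rho}+\frac{\|\Delta\|^2}{\rho^2}\le\frac{17H^3\|\Delta\|^2}{\rho^2}<\frac n2 .
$$

*Step 3 (few bad eigenvectors).* On functions of the elements outside $Z$, use the inner product weighted by $m'(v)$. The operator

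$$
(B\psi)(v)=\frac1{m'(v)}\sum_{u\ne v}m'(u,v)\psi(u)
$$

is self-adjoint. Since $m'(v)\ge b(v)/(2H)$,

$$
\operatorname{tr}B^2=\sum_{u\ne v}\frac{m'(u,v)^2}{m'(u)m'(v)}
\le4H^2\varepsilon\sum_{u\ne v}m'(u,v)\le4H^5\varepsilon n\rho=\frac n{16}.
$$

So at most $n/4$ eigenvalues are below $-1/2$.

*Step 4 (an improving direction).* More than $n/2$ indices are free. We can therefore choose a nonzero $\Delta'\in\mathcal L$, supported on free indices, such that $g(v)=\Delta'(v)/m'(v)$ is orthogonal to those eigenvectors.

On their orthogonal complement, $I+B\succeq I/2$. Solve $(I+B)\psi=g$ there. Put $h'_A=\sum_{v\in A}\psi(v)$ on the remaining sets and $h'_A=0$ on the deleted ones. Then $\sum_{A\ni v}m_Ah'_A=\Delta'(v)$ for all $v$, and

$$
\sum_Am_A(h'_A)^2=\langle\psi,g\rangle_{m'}\le2\|g\|_{m'}^2\le\frac{4H^2}{\rho}\|\Delta'\|^2 .
$$

Thus $Q(h',\Delta')\ge\|\Delta'\|^2/2>0$. For small $\theta>0$, both points $(h,\Delta)\pm\theta(h',\Delta')$ are feasible. Their average objective is $Q(h,\Delta)+\theta^2Q(h',\Delta')$, which contradicts maximality. ∎

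### 3.4 Rounding one period

**Proposition 2.** *If $K\ge w$, there is a $t$-settled packing of value at least $\operatorname{val}(x^0)-C_pRw\log(1+K/w)$.*

*Proof.* *Step 1 (configurations).* A *configuration* consists of weights $x\ge0$ on columns, reservations $y\ge0$ on cores, and a set $M$ of pairwise disjoint cores, called *pivots*. We require

$$
x[e]\le y_e,\qquad y(v):=\sum_{e\ni v}y_e\le1,\qquad x(\tau)\le x^0(\tau) \tag{3}
$$

for all cores $e$, all trucks and period-$t$ loads $v$, and all tails $\tau$. Then $x$ is a fractional packing. Indeed, each earlier load belongs to at most one history, and the tail constraints protect the later loads.

Set $\delta=1/(200H)$, $c_1=\delta^{3/2}/(1600H^3)$ and $\beta=c_1/(3H)$. Define

$$
\gamma(y)=y-\beta y^{3/2},\qquad \chi(y)=\max\Big\{0,\,1-\sqrt{\tfrac{1-y}{1-\delta}}\Big\},
$$

$$
\Psi=\sum_e\gamma(y_e)-(1-\beta)\sum_{e\in M}\chi(y_e).
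$$

On $[0,1]$, the function $\gamma$ is strictly increasing, and $(1-\beta)y\le\gamma(y)\le y$. The function $\chi$ is nondecreasing and convex, vanishes exactly on $[0,\delta]$, and satisfies $\chi(y)\le y$. So a pivot contributes between $0$ and $2\sqrt{1-y_e}$ to $\Psi$. The non-pivot cores have total reservation at most $2\Psi$.

The configurations form a finite union of polytopes. Choose one maximizing

$$
J=\operatorname{val}(x)-\Lambda Rw\log(w+\Psi),
$$

where $\Lambda$ is a constant fixed in Step 5. We will show that $\Psi\le w$.

*Step 2 (structure of a maximizer).* Removing from $M$ any core with $y_e\le\delta$ does not change $J$. So assume that every pivot has $y_e>\delta$. Off $M$ we have $y_e=x[e]$, since otherwise we could lower $y_e$.

Call a core *light* if it meets no pivot. A light core has $y_e\le\delta$, since otherwise we could add it to $M$.

Put $\Gamma=\sum_{e\in M}\sqrt{1-y_e}$. The non-pivot cores that meet a pivot have total reservation at most $(H-1)\Gamma$. Hence $\Psi$ is at most the reservation of the light cores plus $2H\Gamma$.

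Suppose $\Psi>w$. Either the light cores have reservation at least $\Psi/2$, or $\Gamma\ge\Psi/(4H)$. In each case we find $\rho>0$ and two configurations with the same pivots such that

$$
\frac{\operatorname{val}(x^+)+\operatorname{val}(x^-)}2\ge\operatorname{val}(x)-64H^6Rw\rho,\qquad
\frac{\Psi^++\Psi^-}2\le(1-c\rho)\Psi. \tag{4}
$$

Here $c>0$ depends only on $H$, and $1/c$ is polynomially bounded. Both cases use $\varepsilon=1/(64H^5\rho)$.

*Step 3 (the light cores dominate).* For $j\ge1$, group the light cores with $\delta2^{-j}<y_e\le\delta2^{1-j}$. Since $\sum_j2^{-j/2}<3$, some group $E$ has reservation at least $2^{-j/2}\Psi/6$. Put $\rho=\delta2^{-j}$ and $n=|E|$. Then

$$
n\ge\frac{\Psi}{12\sqrt{\delta\rho}}\ge16H\Psi. \tag{5}
$$

Call an element of these cores *crowded* if $y(v)>1/2$. Such elements lie in no pivot, so there are at most $4H\Psi\le n/4$ of them. Let $\mathcal L\subseteq\mathbb R^E$ be defined by $\sum_{e\ni v}\Delta_e=0$ for every crowded $v$.

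Choose $0\le\eta\le x$, supported on columns with cores in $E$, with $\eta[e]=\rho$ for each $e\in E$. Lemma 1(b) gives $\tilde\eta$. Regard its column $(e,\tau)$ as the set $\{\hat e,\tau\}$, where $\hat e$ is a new element. Apply Lemma 2 with $b(\hat e)=\rho$, $b(\tau)=\eta(\tau)$, $P_e=\{\hat e\}$, and positive signs. Extend $\Delta$ by zero outside $E$, and set

$$
x^\pm=x-\eta+(1\pm h)\tilde\eta,\qquad y^\pm=y\pm\Delta .
$$

The core and tail constraints in (3) follow from (2). A crowded element keeps its reservation. Any other element of these cores has $y^\pm(v)\le2y(v)\le1$. So both pairs are configurations.

Lemma 1(b) gives the value bound in (4). On $(0,3\rho]$ we have $\gamma''\le-\frac{3\beta}4(3\rho)^{-1/2}$. The average potential therefore falls by at least $\beta\|\Delta\|^2/(5\sqrt\rho)$. By (1) and (5), this is at least $c\rho\Psi$.

*Step 4 (the pivots dominate).* For $j\ge1$, group the pivots with $2^{-j}<1-y_e\le2^{1-j}$. Since $\sum_j2^{(1-j)/2}<4$, some group $E$ has size $n\ge\Gamma/4\ge\Psi/(16H)$. Put $\rho=\delta2^{-j}$, so that $\rho\le y_e\le1-\rho$ on $E$.

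We select two parts of $x$ with disjoint supports.

- Choose $0\le\eta\le x$ on columns with cores in $E$, with $\eta[e]=\min\{\rho,x[e]\}$.
- For each element $v$ of a core in $E$, select weight $\rho$ from the non-pivot columns containing $v$, or all their weight if it is smaller. Let $\zeta$ be the coordinatewise maximum of these selections.

Then $|\eta|\le n\rho$ and $|\zeta|\le(H-1)n\rho$. Apply Lemma 1(a) to $\zeta$ and Lemma 1(b) to $\eta$.

Form one weighted set system. A column of $\tilde\zeta$ contributes its set of elements, and a column $(e,\tau)$ of $\tilde\eta$ contributes $\{\hat e,\tau\}$. Put $b(\hat e)=\rho$ and $b(\tau)=\zeta(\tau)+\eta(\tau)$. Put $b(v)=\max\{\zeta(v),\rho\}$ on elements of cores in $E$, and $b(v)=\zeta(v)$ on other trucks and loads.

Apply Lemma 2 with $\mathcal L=\mathbb R^E$ and $P_e=e\cup\{\hat e\}$. The sign is positive on $\hat e$ and negative on $e$. With $\zeta^\pm=(1\pm h)\tilde\zeta$ and $\eta^\pm=(1\pm h)\tilde\eta$, set

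$$
x^\pm=x-\zeta-\eta+\zeta^\pm+\eta^\pm,\qquad
y_e^\pm=y_e-\zeta[e]+\zeta^\pm[e]\pm\Delta_e .
$$

*Feasibility.* The tail constraints follow from (2). For $e\in E$, we have $\eta^\pm[e]\le\rho\pm\Delta_e$ and $x[e]-\eta[e]+\rho\le y_e$. For other cores, $x[e]$ and $y_e$ change equally. Hence $0\le x^\pm[e]\le y_e^\pm$ throughout.

For a truck or load $v$, (2) gives $y^\pm(v)\le y(v)-\zeta(v)+b(v)$. This is at most one if $b(v)=\zeta(v)$. Otherwise $v$ lies in some $e\in E$, and $\zeta$ contains all the non-pivot weight at $v$. The bound is then $y_e+\rho\le1$.

*Value and potential.* The average value falls by at most $HRw/\varepsilon$, as (4) requires. We bound the three parts of $\Psi$ separately.

First, the average of $\sum_ey_e^\pm$ does not exceed $\sum_ey_e$, because $|\tilde\zeta|\le|\zeta|$.

Second, $y_e^\pm\ge y_e-\zeta[e]-|\Delta_e|$. So the term $-\beta\sum_ey_e^{3/2}$ rises by at most $\frac32\beta Hn\rho=c_1n\rho/2$.

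Third, every pivot has $\zeta[e]=0$, and hence $y_e^\pm\ge y_e\pm\Delta_e$. Use $\frac12(\sqrt{1+u}+\sqrt{1-u})\le1-u^2/8$ for $|u|\le1$. For $e\in E$, it gives

$$
\frac{\chi(y_e^+)+\chi(y_e^-)}2-\chi(y_e)\ge\frac{\Delta_e^2}{8(1-y_e)^{3/2}}\ge\frac{\Delta_e^2}{8(2\rho/\delta)^{3/2}} .
$$

For other pivots, $\chi$ does not decrease. By (1), this part lowers the average potential by at least $c_1n\sqrt\rho$.

The net decrease is at least $c_1n\rho/2\ge c_1\rho\Psi/(32H)$. This proves (4).

*Step 5 (conclude).* Since $\Psi>w$, concavity and (4) show that the average of $\log(w+\Psi^\pm)$ is at most $\log(w+\Psi)-c\rho/2$. Take $\Lambda=256H^6/c$. Then one of the two configurations has larger $J$, a contradiction. Hence $\Psi\le w$.

The configuration with weights $x^0$, reservations $x^0[e]$, and no pivots has potential at most $K$. Comparing objectives gives

$$
\operatorname{val}(x)\ge\operatorname{val}(x^0)-\Lambda Rw\log(1+K/w).
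$$

Delete all non-pivot columns. Their weight is at most $2w$, so this costs at most $2Rw\le3Rw\log(1+K/w)$. The remaining cores are disjoint, so the packing is $t$-settled. ∎

*Proof of Theorem 1.* If $K<w$, then $L^\star\le RK\le Rw\log_2(1+K/w)$. Otherwise start from an optimal fractional packing and apply Proposition 2 for $t=1,\dots,T$. The final support consists of disjoint chains. Keep those of positive value, each with weight one. ∎

## 4 Limits of the Relaxation

**Theorem 2 (Matching lower bound).** *There is an absolute $c>0$ with the following property. For all $T,w\ge3$ and $K\ge Tw$, some instance with $p=R=1$ and width at most $w$ has*

$$
L^\star-V^\star\ge c\,Tw\log\Big(1+\frac K{Tw}\Big).
$$

*Its trucks are identical and carry one clock, of which more is never worse.*

When $K\ge T^2w$, this logarithm is at least half of $\log(1+K/w)$. Scaling the profits then matches Theorem 1 in every parameter.

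For $j=0,1,2$, let *order $j$* be the lexicographic order on $\{0,1,2\}^d$ with digits ordered $j,j+1,j+2$ modulo three. The next lemma is due to Newman and Nikolov (2011). Its extension to odd integers was noted by Eisenbrand, Pálvölgyi and Rothvoß (2013). We include a short proof.

**Lemma 3 (Three permutations).** *Give each string an odd integer weight, with total $D$. There are three prefixes, one in each order, whose weights sum to at least $d+2+D+\min\{D,0\}$.*

*Proof.* For $d=0$, take three full prefixes if $D>0$ and three empty ones otherwise.

For $d\ge1$, let $a_i$ be the weight of the block with first digit $i$. Each $a_i$ is odd. Apply induction within block $i$, and add the blocks preceding it in each order. The resulting sum is at least

$$
2a_{i-1}+a_{i-2}+d+1+a_i+\min\{a_i,0\}=d+1+D+a_{i-1}+\min\{a_i,0\}.
$$

Two cyclically consecutive blocks have the same sign. If $a_{i-1},a_i>0$, the last two terms sum to at least $1$. If $a_i,a_{i+1}<0$, they sum to $D-a_{i+1}\ge D+1$. ∎

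*Proof of Theorem 2.* *Step 1 (a kernel).* Let $d\ge2$, $n=3^d$ and $m=(n+1)/2$. Assign to each string the triple in $[m]^3$ obtained by halving its three ranks and rounding up. Call a triple *good* if it is coordinatewise at most an assigned triple. Weight $1/2$ for each string gives a fractional matching of good triples, of size $n/2$.

*Step 2 (its integer optimum).* Take $V$ good triples with distinct entries in each coordinate. Charge each to a string whose triple dominates it. Give a string charged $q$ times the weight $2q-1$, so that $D=2V-n$.

A prefix of length $l$ in any order receives at most $\lceil l/2\rceil$ charges. Its weight is therefore at most one. Lemma 3 gives $3\ge d+2+D+\min\{D,0\}$. This forces $D<0$, and then

$$
n/2-V\ge(d-1)/4 .
$$

*Step 3 (realize it with trucks).* All trucks start at a depot. A kernel uses three consecutive periods, with $m$ loads in each, and two private markets.

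- Load $i_0$ goes from the depot to the first market. It leaves clock $2m+1-i_0$.
- Load $i_1$ goes from the first market to the second. It leaves clock equal to the largest $i_2$ for which $(i_0,i_1,i_2)$ is good, or zero if there is none.
- Load $i_2$ needs clock at least $i_2$. It goes from the second market to a terminal market and pays one.

All other payoffs are zero. The paying chains are exactly the good triples, and more clock is never worse.

*Step 4 (fill the horizon).* Place $\lfloor(w-1)/2\rfloor$ kernels in each of $\lfloor T/3\rfloor$ disjoint blocks of periods. Their number $G$ lies between $Tw/20$ and $Tw/6$. Take $d=\lfloor\log_3(2K/G)\rfloor\ge2$. There are enough trucks for all the fractional matchings, so the slack is at least $G(d-1)/4$. This has the stated order.

It remains to check the width. Every state covers a run with no remaining loads. Any other period-$t$ run starts at the depot or in a private market of a kernel active in period $t$. Each such place supplies at most one member of an isolated family. So the width is at most $1+2\lfloor(w-1)/2\rfloor\le w$. ∎

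## 5 Real-Time Policies

We now add a demand model. Each period has finitely many load types. Type $\ell$ arrives during its period as an independent Poisson process of constant rate, with known mean count $\mu_\ell$. Feasibility, transitions and profits depend on a load only through its type. A truck serves at most one load per period, and $|r|,|\phi|\le1$. Every tender must be answered on arrival.

Let $w$ be the width of the instance with one load of each type. It also bounds the width of every realized instance.

**Theorem 3 (The real-time gap).** *There are absolute constants $C,c>0$ such that:*

*(a) Every such model has an online policy with $\mathbb E[L^\star-V^\pi]\le CT^2\sqrt{wK}$.*

*(b) For all $1\le w\le K$, there is a two-period model of width at most $w$ in which $L^\star=V^\star$ always, but every online policy has $\mathbb E[V^\star-V^\pi]\ge c\sqrt{wK}$.*

The bound in (a) does not depend on the number of states, the number of types, or the rates.

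*Proof.* Part (a) is proved in Appendix A. Part (b) is the classical newsvendor example.

Put $m=\lfloor K/w\rfloor$ trucks in each of $w$ markets, and park the rest at a terminal market. Each of the $w$ markets receives a mean of $m$ loads per period. They pay $1/2$ in the first period and $1$ in the second. All lead to the terminal market, and $\phi=0$. The width is at most $w$. The hindsight problem is bipartite matching, so $L^\star=V^\star$.

Fix a market. With probability at least $1/2$, it receives at least $m$ early loads. On this event, suppose the policy keeps $u$ trucks for the second period. Let $Y$ be the late demand, capped at $m$. The regret is at least

$$
\frac{m+Y}2-\frac{m-u}2-\min\{u,Y\}=\frac{|Y-u|}2 .
$$

The variable $Y$ is independent of the first period. The events $Y=m$ and $Y\le m-\sqrt m$ both have probability bounded away from zero. So each market contributes expected regret $\Omega(\sqrt m)$. ∎

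## 6 Discussion

**Density and replication.** Disjoint copies increase $w$ together with $K$. Adding traffic to a model of bounded width increases only $K$. The slack per truck is then $O(\log K/K)$, however strongly capacity binds. Conversely, at fixed $T$, $p$ and $R$, linear slack forces $w=\Omega(K)$.

**What a tighter bound can recover.** Any upper bound on $V^\star$ improves on $L^\star$ by at most the amount in Theorem 1. At fixed horizon and width this is logarithmic, while regret can be of order $\sqrt K$. In such cases a better certificate for the online optimum must charge for foresight. Stronger packing constraints cannot supply it.

## 7 Limitations

The constants are large. Our bounds do not explain the measured gaps at the benchmark's fleet sizes of 35 to 140 trucks. With two independently varying continuous state coordinates, the width can be linear in $K$, and Theorem 1 then gives nothing. Large width is necessary for large slack but not sufficient, as clock-free network flows show.

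Theorem 2 uses a general monotone clock rather than the statutory hours-of-service rules. Theorem 3 assumes known rates and a period structure, and we do not claim that its dependence on $T$ is sharp. We make no running-time claims.

## 8 Conclusion

Splice width controls both parts of the certified gap. For a fixed horizon and $K\ge w$, the worst-case slack has order $w\log(1+K/w)$. Under hourly Poisson demand, the best worst-case regret has order $\sqrt{wK}$. Thus, on a network of bounded width, the Lagrangian certificate measures every policy's hindsight loss to within the earnings of logarithmically many trucks.

## A Completing the Proof of Theorem 3: Following a Fractional Plan

We use the following standard bound (Vershynin, 2018, Theorem 8.3.23). For a set class of VC dimension at most $w$ and $j$ independent samples, the expected largest difference between empirical and true probabilities is at most $C\sqrt{w/j}$.

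The bound also holds for a uniform $j$-subset of a finite population. To see this, draw $j$ samples with replacement and randomly complete their distinct values to a $j$-subset. Given that subset, the mean empirical measure is uniform on it. Now apply Jensen's inequality.

*Step 1 (the plan).* Average an optimal fractional packing over the demand, grouping chains by their truck and load types. Add empty chains so that each truck has weight one. The resulting plan $x$ has total weight $K$ and value $\mathbb E L^\star$. It uses weight at most $\mu_\ell$ of type $\ell$.

At *boundary $t$*, meaning just after period $t$, say that a truck covers a planned chain if its actual state covers that chain's remaining run. For a set $\mathcal F$ of planned chains, let $N_t(\mathcal F)$ be the trucks covering at least one member. Define the deficiency

$$
D_t=\max_{\mathcal F}\big(x(\mathcal F)-|N_t(\mathcal F)|\big).
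$$

Initially $D_0=0$.

*Step 2 (width bounds VC dimension).* Let $\mathcal U_t$ consist of all sets of the form "planned chains covered by some state in $X$", where $X$ ranges over sets of states reachable at boundary $t$. Both $\mathcal U_t$ and the class of sets $N_t(\mathcal F)$ have VC dimension at most $w$.

Indeed, suppose either class shatters $d$ points. Cutting out the singletons gives states $s_1,\dots,s_d$ and chains $A_1,\dots,A_d$ such that $s_i$ covers $A_j$ exactly when $i=j$. Pair each $s_i$ with the remaining loads of $A_i$. By transitivity, these runs are isolated. So $d\le w$.

*Step 3 (label the arrivals).* In period $t$, give an arriving load of type $\ell$ the label $A$ with probability $x_A/\mu_\ell$, for each planned chain $A$ containing $\ell$. Reject it if it gets no label. For each planned chain $A$ with no load in this period, simulate dummy arrivals with label $A$ at rate $x_A$ per period.

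The labeled arrivals form a Poisson process with mean count $K$. Their labels are independent with law $x/K$. Use the first $K$ of them and reject the rest. If there are fewer, add imaginary labels at the end for the analysis. Their expected number is at most $\sqrt K$.

*Step 4 (assign trucks).* Suppose a set $I$ of $j$ trucks has not yet received a label in this period. Couple the label law $x/K$ with the uniform law on $I$, so as to maximize the probability that the truck covers the label at boundary $t-1$.

When the next label appears, draw a truck from this coupling and remove it from $I$. If the truck covers the label, it serves the load, or waits in the case of a dummy. Otherwise it waits, any load is rejected, and we record a *failure*. Imaginary labels also count as failures.

By max-flow min-cut, the probability that the truck does not cover its label is

$$
\max_{\mathcal F}\Big(\frac{x(\mathcal F)}K-\frac{|N_{t-1}(\mathcal F)\cap I|}j\Big)
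\le\frac{D_{t-1}}K+\max_{\mathcal F}\Big|\frac{|N_{t-1}(\mathcal F)|}K-\frac{|N_{t-1}(\mathcal F)\cap I|}j\Big| .
$$

Each removed truck is uniform on $I$. So, given the earlier periods, $I$ is a uniform $j$-subset of the fleet. Let $F_t$ count the failures in period $t$. Step 2 and summation over $j$ give

$$
\mathbb EF_t\le\mathbb ED_{t-1}+C\sqrt{wK}. \tag{6}
$$

*Step 5 (the next boundary).* A successful truck still covers its label at boundary $t$. Given $\mathcal F$, let $U\in\mathcal U_t$ be the chains covered by trucks outside $N_t(\mathcal F)$. Then $\mathcal F$ is disjoint from $U$. Every successful label outside $U$ belongs to a truck in $N_t(\mathcal F)$. Hence

$$
x(\mathcal F)-|N_t(\mathcal F)|\le x(U^c)-\#\{\text{labels in }U^c\}+F_t .
$$

The class $\mathcal U_t$ does not depend on the labels. Step 2 therefore gives

$$
\mathbb ED_t\le\mathbb EF_t+C\sqrt{wK}. \tag{7}
$$

*Step 6 (sum the losses).* By (6) and (7), $\mathbb EF_t=O(t\sqrt{wK})$. In expectation, the $K$ labels of period $t$ carry exactly the plan's profit for that period. A successful truck earns at least its label's profit, and each failure loses at most one. Comparing terminal values with the labels of the last period loses at most $2F_T$ more. Thus

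$$
\mathbb E[L^\star-V^\pi]\le\sum_{t=1}^T\mathbb EF_t+2\,\mathbb EF_T=O\big(T^2\sqrt{wK}\big).\qquad\blacksquare
$$

## References

- Aubin, J.-P., and Ekeland, I. (1976). Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research* 1.
- Belmonte, R., and Vatshelle, M. (2013). Graph classes with structured neighborhoods and algorithmic applications. *Theoretical Computer Science* 511.
- Bramel, J., and Simchi-Levi, D. (1997). On the effectiveness of set covering formulations for the vehicle routing problem with time windows. *Operations Research* 45.
- Chandrasekaran, A. (2026). Certified-gap dual-price policies for real-time truckload bid acceptance with relocating, clock-constrained resources. arXiv:2607.16891.
- Eisenbrand, F., Pálvölgyi, D., and Rothvoß, T. (2013). Bin packing via discrepancy of permutations. *ACM Transactions on Algorithms* 9. arXiv:1007.2170.
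- Gupta, A., Guruganesh, G., Peng, B., and Wajc, D. (2019). Stochastic online metric matching. *ICALP*. arXiv:1904.09284.
- Hoberg, R., and Rothvoss, T. (2017). A logarithmic additive integrality gap for bin packing. *SODA*. arXiv:1503.08796.
- Kahn, J. (1996). A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Structures & Algorithms* 8.
- Karmarkar, N., and Karp, R. M. (1982). An efficient approximation scheme for the one-dimensional bin-packing problem. *FOCS*.
- Lovett, S., and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing* 44.
- Motzkin, T. S., and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 17.
- Newman, A., and Nikolov, A. (2011). A counterexample to Beck's conjecture on the discrepancy of three permutations. arXiv:1104.2922.
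- *Slot trees and the additive configuration gap in bin packing* (2026). arXiv:2612.24601.
- Udell, M., and Boyd, S. (2016). Bounding duality gap for separable problems with linear constraints. *Computational Optimization and Applications* 64.
- Vatshelle, M. (2012). *New Width Parameters of Graphs*. PhD thesis, University of Bergen.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
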